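# Learning Boltzmann Machines and Two-Layer Networks: Time versus Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Goel, Klivans and Koehler showed how to learn Restricted Boltzmann Machines, and the associated two-layer networks, from a number of samples exponential in the $\ell_1$ norm of the hidden units. We reduce this to a polynomial, which for networks is information-theoretically optimal up to logarithmic factors. The exponent of the runtime remains logarithmic in the inverse accuracy. The result is one end of a time–sample tradeoff whose other end improves both of the earlier bounds at once. Under mild size conditions on the parameters, the entire tradeoff is optimal for statistical query algorithms, and the fastest runtime is optimal assuming the hardness of sparse parity with noise. We also learn the distribution of every norm-bounded RBM in quasi-polynomial time, with no assumption on degrees or nondegeneracy.

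## 1 Introduction

Latent variables allow a graphical model with simple pairwise interactions to describe complicated data. They also make learning harder, because summing them out creates interactions of arbitrarily high order. A fully observed Ising model of bounded width can be learned in polynomial time [KM17], and it is natural to ask how much of this guarantee survives when some variables are hidden.

The basic test case is the *Restricted Boltzmann Machine* (RBM). It has visible spins $X\in\{\pm1\}^n$ and any finite number of hidden spins $H_j\in\{\pm1\}$, with
$$\Pr(X=x,H=h)\propto\exp\big(\langle x,Wh\rangle+\langle b^{(1)},x\rangle+\langle b^{(2)},h\rangle\big).$$
The learner sees independent copies of $X$. Efficient algorithms are known for sparse ferromagnetic RBMs [BKM19, G19], but general RBMs can encode sparse parity with noise [BKM19].

Goel, Klivans and Koehler [GKK20] gave an algorithm for general RBMs whose cost depends on the norms of the weights. Their work leaves three questions open:

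1. Their sample bound is exponential in the norm of a hidden unit. Can it be polynomial?
2. Their upper and lower bounds on the runtime have different exponents. Which is right?
3. Their distribution learner requires nondegenerate interactions and small neighborhoods. Do norm bounds alone suffice?

We address all three. The main idea is to keep polynomial regression as the algorithm but to change the regularizer, measuring a polynomial by its coefficients in an overcomplete family of *tilted monomials* (Section 2). The same regularizer controls the predictor at complex inputs, which lets us convert average error into worst-case error (Section 3).

## 2 Learning RBMs via Sample-Efficient Regression

**From RBMs to feedforward networks.** For $\beta\in(0,1]$ let $f_\beta(y)=\beta^{-1}\tanh^{-1}(\beta\tanh y)$, and let $f_0=\tanh$. Write $\mathcal F(A,\lambda)$ for the class of functions on $[-1,1]^n$ of the form
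$$v(x)=b_0+\sum_j w_jf_{\beta_j}(b_j+W_j\cdot x),\qquad \|w\|_1\le A,\quad \|W_j\|_1\le\lambda .$$
The biases and the number of units are unrestricted. For a label $Y\in\{\pm1\}$, let $\mathcal L(h)=\mathbb E\log(1+e^{-2Yh(X)})$ be the logistic risk.

An RBM is *$(\lambda_1,\lambda_2)$-bounded* if $\sum_j|\tanh W_{ij}|+|b^{(1)}_i|\le\lambda_1$ for all $i$ and $\sum_i|W_{ij}|\le\lambda_2$ for all $j$. Theorem 1 of [GKK20] states that $\mathbb E[X_i\mid X_{\sim i}]=\tanh v_i(X_{\sim i})$, where
$$v_i(x)=b_i^{(1)}+\sum_j\tanh(W_{ij})\,f_{|\tanh W_{ij}|}\Big(b_j^{(2)}+\sum_{l\ne i}W_{lj}x_l\Big).\tag{1}$$
In particular $v_i\in\mathcal F(\lambda_1,\lambda_2)$. Throughout, $n\ge2$, all norm bounds are at least $1$, and $\epsilon,\eta,\delta\in(0,1/3]$. We set
$$L=\log(A/\epsilon),\qquad D=\lambda L .$$

**Improved guarantees for feedforward networks.** Our main theorem makes no assumption on the inputs or labels beyond boundedness.

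**Theorem 1** (Informal version of Theorem 9). *Let $(X,Y)$ have any distribution on $[-1,1]^n\times\{\pm1\}$. For every $k\ge CD$, there is an algorithm that runs in time $n^{O(k)}$, uses*
$$\tilde O\big(A^2\lambda^2/\epsilon^2\big)\cdot e^{O(D^2/k)}\cdot\log n$$
*samples, and with high probability finds $\hat h$ satisfying $\mathcal L(\hat h)\le\inf_{v\in\mathcal F(A,\lambda)}\mathcal L(v)+\epsilon$. For $k\ge C\lambda D$ the exponential factor can be omitted.*

The two ends of the tradeoff compare with Theorem 2 of [GKK20], which is stated for $\lambda\ge2$, as follows.

| | Time | Samples |
|---|---|---|
| [GKK20] | $n^{O(\lambda\log(A\lambda/\epsilon))}$ | $\lambda^{O(\lambda\log(A\lambda/\epsilon))}\log n$ |
| $k=CD$ | $n^{O(\lambda\log(A/\epsilon))}$ | $2^{O(\lambda\log(A/\epsilon))}\log n$ |
| $k=C\lambda D$ | $n^{O(\lambda^2\log(A/\epsilon))}$ | $\tilde O(A^2\lambda^2/\epsilon^2)\log n$ |

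The last row pays an extra factor of $\lambda$ in the exponent of the runtime. For statistical query (SQ) algorithms, where tolerance $\tau$ plays the role of $\tau^{-2}$ samples, this price is unavoidable.

**Theorem 2** (Informal version of Theorems 14 and 17). *Under mild size conditions on the parameters, the following hold, even for well-specified $\tanh$ networks on uniform Boolean inputs.*

1. *Every algorithm needs $\Omega(A^2\lambda^2\epsilon^{-2}\log n)$ samples.*
2. *If sparse parity with noise is hard, every algorithm needs time $n^{\Omega(D)}$.*
3. *For $D\le k\le\lambda D$, every SQ algorithm with tolerance $e^{-cD^2/k}$ needs $n^{\Omega(k)}$ queries.*

The exponents in the earlier lower bounds were $\Omega(L/\log L)$ and roughly $\sqrt\lambda$ [GKK20, Theorem 3]. Part 2 raises them to the optimal $\Omega(\lambda L)$.

**Structure learning of RBMs.** Two visible nodes are *neighbors* if $I(X_i;X_j\mid X_{\sim i,j})>0$. As in [GKK20], they are *$\eta$-nondegenerate* if this quantity is at least $\eta$. Structure learning asks for all neighboring pairs.

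**Theorem 3** (Informal version of Theorem 10). *Suppose all neighbors in a $(\lambda_1,\lambda_2)$-bounded RBM are $\eta$-nondegenerate. Then its structure can be recovered from $\tilde O(\lambda_1^2\lambda_2^2/\eta^2)\log n$ samples in time $n^{O(\lambda_2^2\log(\lambda_1/\eta))}$. More generally, the tradeoff of Theorem 1 holds with $(A,\lambda,\epsilon)=(\lambda_1,\lambda_2,\eta/4)$.*

The previous sample bound was $(\lambda_1\lambda_2/\eta)^{O(\lambda_2\log\lambda_2)}\log n$ [GKK20, Theorem 4]. We prove parts 2 and 3 of Theorem 2 for this problem as well.

## 3 Distribution Learning without Nondegeneracy

Predicting each spin well on typical configurations does not immediately give the joint distribution. At low temperature, the relative weights of two modes depend on conditional probabilities at intermediate configurations that the sample never visits. In [GKK20] this is handled by first recovering the neighborhoods and then fitting a table for each. That approach needs nondegeneracy and a sample size exponential in the largest neighborhood. We remove both requirements.

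**Theorem 4.** *Let $P$ be the visible distribution of any $(\lambda_1,\lambda_2)$-bounded RBM, and let*
$$K=e^{C\lambda_2}(\lambda_1+\log n)\log(\lambda_1n/\epsilon).$$
*From $e^K\log(1/\delta)$ samples and in time $n^K\log(1/\delta)$, one can compute a polynomial $\hat U$ such that, with probability $1-\delta$, the distribution $\hat P\propto e^{\hat U}$ satisfies*
$$e^{-\epsilon}\le \hat P(x)/P(x)\le e^{\epsilon}\qquad\text{for all }x\in\{\pm1\}^n .$$
*In particular, $\mathrm{TV}(P,\hat P)\le\epsilon$.*

For constant norms and inverse-polynomial $\epsilon$, the runtime is $n^{O(\log^2n)}$, even when every hidden unit touches every visible unit.

Polynomial time is ruled out, under the parity assumption, by an $n^{\Omega(d_H)}$ lower bound of [GKK20], where $d_H$ is the maximum hidden degree. Their construction uses $2^{\Theta(d_H\log d_H)}$ disjoint copies of a gadget. It therefore concerns only $d_H=O(\log n)$ and is consistent with Theorem 4. We do not know whether the exponent $\log^2n$ is optimal.

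## 4 Discussion: Relation to Earlier Work

Distribution-free algorithms for norm-bounded networks mostly follow one of two approaches. Polynomial and kernel methods [SSS11, GKKT17, GKK20] have sample bounds exponential in the approximation degree. Search over sparse or randomly initialized networks [ZLWJ15] needs only polynomially many samples, but takes time exponential in a power of $1/\epsilon$. Theorem 1 combines polynomial sample complexity with an exponent logarithmic in $1/\epsilon$. Other positive results for RBMs and higher-order fields use additional structure, such as few latent variables near each neighborhood [BB20], or additional data, such as Glauber trajectories [GMM25].

The reduction from RBMs to regression, including the leave-one-out test for neighbors, is from [GKK20]. Several other ingredients have antecedents:

- Expanding ridge functions in plane waves goes back to Barron [B93].
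- Identity (3) below is a scalar form of the Poisson expansion that Granet and Dreyer [GD23] use to trade circuit depth against repetitions in Hamiltonian simulation.
- A univariate tradeoff of the form $e^{D^2/k}$ appears in the bounds of Vinayak, Kong, Valiant and Kakade on Bernstein coefficients [VKVK19].
- Complex interpolation inequalities, which drive Theorem 4, have been used in population recovery [PSW17].
- Our hard instances are periodic functions of a hidden Hamming weight. RBM representations of symmetric functions were studied in [MCPZ13], and hidden sparse periodic structure appears in continuous LWE [GVV22]. The final counting step is the usual SQ-dimension argument [BFJ+94].

## References

- [B93] A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.
- [BB20] G. Bresler, R.-D. Buhai. Learning restricted Boltzmann machines with sparse latent variables. *NeurIPS*, 2020.
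- [BFJ+94] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.
- [BKM19] G. Bresler, F. Koehler, A. Moitra. Learning restricted Boltzmann machines via influence maximization. *STOC*, 2019.
- [G19] S. Goel. Learning restricted Boltzmann machines with arbitrary external fields. arXiv:1906.06595.
- [GD23] E. Granet, H. Dreyer. Continuous Hamiltonian dynamics on digital quantum computers without discretization error. arXiv:2308.03694.
- [GKK20] S. Goel, A. Klivans, F. Koehler. From Boltzmann machines to neural networks and back again. *NeurIPS*, 2020. arXiv:2007.12815.
- [GKKT17] S. Goel, V. Kanade, A. Klivans, J. Thaler. Reliably learning the ReLU in polynomial time. *COLT*, 2017.
- [GMM25] J. Gaitonde, A. Moitra, E. Mossel. Bypassing the noisy parity barrier: learning higher-order Markov random fields from dynamics. *STOC*, 2025.
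- [GVV22] A. Gupte, N. Vafa, V. Vaikuntanathan. Continuous LWE is as hard as LWE and applications to learning Gaussian mixtures. *FOCS*, 2022.
- [KM17] A. Klivans, R. Meka. Learning graphical models using multiplicative weights. *FOCS*, 2017.
- [MCPZ13] J. Martens, A. Chattopadhyay, T. Pitassi, R. Zemel. On the representational efficiency of restricted Boltzmann machines. *NIPS*, 2013.
- [PSW17] Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. *COLT*, 2017.
- [SB14] S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. Cambridge, 2014.
- [SSS11] S. Shalev-Shwartz, O. Shamir, K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.*, 2011.
- [VKVK19] R. K. Vinayak, W. Kong, G. Valiant, S. Kakade. Maximum likelihood estimation for learning populations of parameters. arXiv:1902.04553.
- [ZLWJ15] Y. Zhang, J. Lee, M. Wainwright, M. Jordan. Learning halfspaces and neural networks with random initialization. arXiv:1511.07948.

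## A Outline of the Appendix

**Appendix B** introduces tilted monomials, approximates networks by them, and proves Theorem 1. **Appendix C** applies this to RBMs and proves Theorems 3 and 4. **Appendix D** proves the lower bounds and can be read independently.

The letters $c,C$ denote positive absolute constants, and $\mathrm i=\sqrt{-1}$. Runtimes count arithmetic operations. The logistic loss is convex and $2$-Lipschitz in the prediction. If $\mathbb E[Y\mid X]=\tanh v(X)$, then $\mathcal L(v)=H(Y\mid X)$, and the excess risk is an expected KL divergence. Pinsker's inequality then gives
$$\mathcal L(h)-\mathcal L(v)\ge\tfrac12\,\mathbb E\big(\tanh h(X)-\tanh v(X)\big)^2.\tag{2}$$

## B Guarantees for Feedforward Networks

### B.1 Preliminaries: Tilted Monomials

Fix an integer $k\ge1$ and put $r=1/(4\lambda)$.

**Definition.** A *tilted monomial* of degree $d\in\{0,\dots,k\}$ and tilt $s\in\{1/k,2/k,\dots,1\}$ is a product
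$$\phi(x)=\prod_{a=1}^d\big(\sqrt{1-s^2}+\mathrm i s z_a\big),\qquad z_a\in\{\pm x_1,\dots,\pm x_n\},$$
with repetitions allowed. Its *weight* is $\kappa(\phi)=\sqrt{d+1}\,(1+rs)^d$. For a complex polynomial $p$ of degree at most $k$, let $\|p\|_*$ be the minimum of $\sum_\phi|c_\phi|\kappa(\phi)$ over all expansions $p=\sum_\phi c_\phi\phi$. Finally, let
$$\mathcal H_k(R)=\{\operatorname{Re}p:\ \|p\|_*\le R\}.$$

Tilt $s=1$ gives the ordinary monomials, up to phase. Every tilted monomial has modulus at most $1$ on $[-1,1]^n$, so functions in $\mathcal H_k(R)$ are bounded by $R$.

If $z=u\cdot x$ with $\|u\|_1\le1$, then $z$ is a convex combination of the $\pm x_j$. Expanding the power shows that $(\sqrt{1-s^2}+\mathrm isz)^d$ is a convex combination of tilted monomials. Its norm is therefore at most $\sqrt{d+1}(1+rs)^d$.

We first approximate a plane wave with its affine part removed. Write $E(y)=e^{\mathrm iy}-1-\mathrm iy$.

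**Lemma 5.** *Let $z=u\cdot x$ with $\|u\|_1\le1$, and let $0<\omega\le k/8$. There is a polynomial $p_\omega$ such that*
$$\sup_{x\in[-1,1]^n}|E(\omega z)-p_\omega(x)|\le C\min(1,\omega^2)e^{-k},\qquad \|p_\omega\|_*\le C\min(\omega,\omega^2)\,e^{r\omega+8\omega^2/k}.$$

*Proof.* For $\omega\le1$, take $p_\omega=\sum_{d=2}^k(\mathrm i\omega z)^d/d!$ and use tilt $1$. The error is at most $\omega^2\sum_{d>k}1/d!$. The norm is at most $\omega^2\sum_d\sqrt{d+1}(5/4)^d/d!$.

For $\omega>1$, let $s$ be the least multiple of $1/k$ that is at least $\max(1/\omega,8\omega/k)$, and set $\mu=\omega/s$. Then
$$s\le1,\qquad \mu\le\min(\omega^2,k/8),\qquad \omega s\le2+8\omega^2/k.$$
The exponential series gives
$$e^{\mathrm i\omega z}=e^{-\mu\sqrt{1-s^2}}\sum_{d\ge0}\frac{\mu^d}{d!}\big(\sqrt{1-s^2}+\mathrm isz\big)^d.\tag{3}$$
The terms with $d>k$ contribute at most $\sum_{d>k}(e\mu/d)^d\le\sum_{d>k}(e/8)^d\le e^{-k}$.

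Put $\mu'=\mu(1+rs)=\mu+r\omega$. By Jensen's inequality for a Poisson variable of mean $\mu'$, the sum of the remaining terms has norm at most
$$e^{-\mu\sqrt{1-s^2}}\sum_{d\ge0}\frac{(\mu')^d}{d!}\sqrt{d+1}\le e^{\mu'-\mu\sqrt{1-s^2}}\sqrt{\mu'+1}\le 2\omega\,e^{r\omega+\omega s}.$$
The last step uses $1-\sqrt{1-s^2}\le s^2$ and $\mu'\le5\omega^2/4$. Subtracting $1+\mathrm i\omega z$, which has norm $O(\omega)$, gives $p_\omega$. ∎

### B.2 Approximating the Activations $f_\beta$

**Lemma 6.** *For each $\beta\in[0,1]$ we have $|f'_\beta|\le1$. Moreover, there is a real function $\rho_\beta$ with $|\rho_\beta(t)|\le Ct^{-2}e^{-3t/2}$ such that, for all real $b,y$,*
$$f_\beta(b+y)=f_\beta(b)+f_\beta'(b)y+\operatorname{Im}\int_0^\infty\rho_\beta(t)e^{\mathrm itb}E(ty)\,dt.\tag{4}$$

*Proof.* The first claim follows from $f'_\beta=(1-\tanh^2)/(1-\beta^2\tanh^2)$. For $\beta=1$ the activation is linear, and we take $\rho_1=0$. For $\beta=0$ we use the classical integral
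$$\tanh y=\int_0^\infty\rho_0(t)\sin(ty)\,dt,\qquad\rho_0(t)=\frac1{\sinh(\pi t/2)}.$$
For $\beta=\tanh a$ with $0<a<\infty$,
$$f_\beta(y)=\frac{\log\cosh(y+a)-\log\cosh(y-a)}{2\tanh a}=\frac1{2\tanh a}\int_{-a}^a\tanh(y+h)\,dh.$$
By Fubini's theorem, $f_\beta(y)=\int_0^\infty\rho_\beta(t)\sin(ty)\,dt$ with
$$\rho_\beta(t)=\frac{\sin(at)}{t\tanh(a)\sinh(\pi t/2)}.$$
Since $|\sin(at)|/\tanh a\le2\max(1,t)$ and $\pi/2>3/2$, the bound on $\rho_\beta$ holds uniformly in $\beta$.

For each $\beta<1$ the function $t\rho_\beta(t)$ is integrable, so we may differentiate under the integral. Equation (4) now follows from $\operatorname{Im}[e^{\mathrm itb}E(ty)]=\sin(t(b+y))-\sin(tb)-ty\cos(tb)$. ∎

For a sufficiently large absolute constant $C_0$ and $k\ge C_0D$, define
$$\Gamma=\begin{cases}\exp(C_0D^2/k)&\text{if }k<C_0\lambda D,\\ 1&\text{if }k\ge C_0\lambda D.\end{cases}$$

**Lemma 7.** *Let $k\ge C_0D$ and $R_0=CA\lambda\log(2\lambda)\,\Gamma$. For every $v\in\mathcal F(A,\lambda)$ there is $h\in\mathcal H_k(R_0)$ with $|v-v(0)-h|\le\epsilon/8$ on $[-1,1]^n$.*

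*Proof.* By the triangle inequality it suffices to consider one unit. We must approximate $f_\beta(b+\lambda z)-f_\beta(b)$, with $z$ as in Lemma 5, to error $e^{-L}/8$ and with norm $O(\lambda\log(2\lambda)\Gamma)$.

Let $T=C_1L$ for a large constant $C_1$, and take $C_0\ge32C_1^2$. Then $\lambda T\le k/8$. In (4), replace $E(t\lambda z)$ by $p_{\lambda t}$ when $t\le T$, and by $-1-\mathrm it\lambda z$ when $t>T$. The result is the real part of a polynomial of degree at most $k$. The error is at most
$$Ce^{-k}\int_0^\infty t^{-2}\min(1,\lambda^2t^2)\,dt+\int_T^\infty|\rho_\beta(t)|\,dt=O(\lambda e^{-k}+e^{-T}).$$
Since $k\ge\lambda+T$, this is at most $e^{-L}/8$ for large $C_1$.

To bound the norm, we claim that
$$e^{r\lambda t+8\lambda^2t^2/k}\le\Gamma e^{t/2}\qquad(t\le T).$$
Indeed, $r\lambda t=t/4$. If $k<C_0\lambda D$, then $8\lambda^2t^2/k\le8C_1^2D^2/k\le\log\Gamma$. Otherwise $8\lambda^2t^2/k\le8C_1t/C_0\le t/4$.

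The linear term of (4) and the range $t>T$ contribute $O(\lambda)$ to the norm. By Lemmas 5 and 6, the range $t\le T$ contributes at most
$$C\Gamma\int_0^\infty t^{-2}e^{-t}\min(\lambda t,\lambda^2t^2)\,dt=O(\Gamma\lambda\log(2\lambda)).\qquad∎$$

### B.3 Learning under $\ell_\infty$-Bounded Input

Let $\hat{\mathcal L}$ denote the empirical risk on $m$ samples. The factor $\sqrt{d+1}$ in the weights pays for the number of features of degree $d$.

**Lemma 8.** *With probability $1-\delta$,*
$$\sup_{h\in\mathcal H_k(R)}|\hat{\mathcal L}(h)-\mathcal L(h)|\le CR\sqrt{\log(nk/\delta)/m}.$$

*Proof.* Fix inputs $x^1,\dots,x^m$ and let $\sigma_j$ be independent uniform signs. The Rademacher complexity of $\mathcal H_k(R)$ is at most $R\,\mathbb EZ$, where
$$Z=\max_\phi\frac{|m^{-1}\sum_j\sigma_j\phi(x^j)|}{\sqrt{\deg\phi+1}}.$$
There are at most $k(2n)^d$ tilted monomials of degree $d$. Hoeffding's inequality for the real and imaginary parts gives
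$$\Pr(Z>u)\le\sum_{d\ge0}4k(2n)^de^{-(d+1)mu^2/4}\le8ke^{-mu^2/4}$$
whenever $mu^2/4\ge\log(4n)$. Hence $\mathbb EZ=O(\sqrt{\log(nk)/m})$.

For a class bounded by $R$ with Rademacher complexity $\mathfrak R$, the uniform deviation of the logistic risk is $O(\mathfrak R+R\sqrt{\log(1/\delta)/m})$ with probability $1-\delta$ [SB14, Theorem 26.5 and Lemma 26.9]. The claim follows. ∎

> **Algorithm 1: TiltedRegression$(k,R,\epsilon)$**
> 1. Evaluate every feature $\phi/\kappa(\phi)$ on the sample.
> 2. Minimize $\hat{\mathcal L}\big(\operatorname{Re}\sum_\phi\theta_\phi\phi/\kappa(\phi)\big)$ to within $\epsilon/4$, over complex $\theta$ with $\|\theta\|_1\le R$.
> 3. Return the resulting function $\hat h$.

**Theorem 9.** *Let $k\ge C_0D$ and $R=R_0+A\lambda+\log(4/\epsilon)$. For any distribution on $[-1,1]^n\times\{\pm1\}$, Algorithm 1 with*
$$m=\Big\lceil C\,\frac{(A\lambda\log(2\lambda)\,\Gamma+L)^2}{\epsilon^2}\,\log\frac{nk}\delta\Big\rceil$$
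*samples runs in time $n^{O(k)}\log(1/\delta)$. With probability $1-\delta$,*
$$\mathcal L(\hat h)-\frac\epsilon8\le\hat{\mathcal L}(\hat h)\le\inf_{v\in\mathcal F(A,\lambda)}\mathcal L(v)+\frac{7\epsilon}8 .$$

*Proof.* Fix $v\in\mathcal F(A,\lambda)$ and let $B=A\lambda+\log(4/\epsilon)$. Obtain $v'$ by shifting $v$ so that $v(0)$ is clipped to $[-B,B]$.

Recall that $|v-v(0)|\le A\lambda$. If $v(0)>B$, then $v\ge v'\ge\log(4/\epsilon)$ everywhere. The shift then decreases the loss on negative labels and leaves loss at most $\epsilon/4$ on positive labels. The case $v(0)<-B$ is symmetric. Thus $\mathcal L(v')\le\mathcal L(v)+\epsilon/4$.

Lemma 7 applied to $v'$ gives $h\in\mathcal H_k(R)$ with $\mathcal L(h)\le\mathcal L(v)+\epsilon/2$. By Lemma 8, the uniform deviation is at most $\epsilon/8$ with probability $1-\delta$. Including the optimization error $\epsilon/4$ proves both inequalities.

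Step 2 is a convex problem with dimension and Lipschitz constant $n^{O(k)}$, over a ball of radius $R$. Since $\lambda$, $A/\epsilon$ and $\Gamma$ are at most $e^D$, we have $R/\epsilon=e^{O(k)}$. Projected gradient descent therefore achieves the stated runtime. ∎

**Remark.** An error of $\tau$ in each gradient coordinate adds $O(R\tau)$ to the optimization error. So the algorithm can also be run with $n^{O(k)}$ statistical queries of tolerance $c\epsilon/R$. When $C_0D\le k\le\lambda D$ and $\lambda\le A/\epsilon$, this tolerance is $e^{-O(D^2/k)}$, matching Theorem 17(b).

## C Learning RBMs

### C.1 Structure Learning

**Theorem 10.** *Suppose all neighbors in a $(\lambda_1,\lambda_2)$-bounded RBM are $\eta$-nondegenerate. Set $(A,\lambda,\epsilon)=(\lambda_1,\lambda_2,\eta/4)$ and let $k\ge C_0D$. The structure can be recovered with probability $1-\delta$ from $O(m)$ samples, with $m$ as in Theorem 9, in time $n^{O(k)}\log(1/\delta)$.*

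*Proof.* Use Algorithm 1 to predict each $X_i$ from $X_{\sim i}$ and from each $X_{\sim i,j}$. Call the resulting empirical risks $\hat\ell_i$ and $\hat\ell_{ij}$. Use one sample for all $n^2$ regressions, each with failure probability $\delta/n^2$.

Write $H_i=H(X_i\mid X_{\sim i})$. By (1) and Theorem 9,
$$H_i-\epsilon/8\le\hat\ell_i\le H_i+7\epsilon/8,\qquad \hat\ell_{ij}\ge H_i+I(X_i;X_j\mid X_{\sim i,j})-\epsilon/8.$$
So neighbors satisfy $\hat\ell_{ij}-\hat\ell_i\ge3\eta/4$.

If $i,j$ are not neighbors, then $v_i$ does not depend on $x_j$ on the Boolean cube, since the RBM has full support. Setting $x_j=1$ expresses $v_i$ as a member of $\mathcal F(\lambda_1,\lambda_2)$ in the remaining variables. Hence $\hat\ell_{ij}\le H_i+7\epsilon/8$, and $\hat\ell_{ij}-\hat\ell_i\le\eta/4$. Thresholding at $\eta/2$ recovers the structure. ∎

### C.2 From Average Error to Uniform Error

Identify a function on $\{\pm1\}^n$ with its unique multilinear extension. Let $\Omega_r$ be the set of complex numbers within distance $r$ of $[-1,1]$.

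**Lemma 11.** *If $h\in\mathcal H_k(R)$, then the multilinear extension of its restriction to $\{\pm1\}^n$ has modulus at most $R$ on $\Omega_r^n$.*

*Proof.* Let $\phi$ have degree $d$ and tilt $s=\sin\theta$, with $\theta\in(0,\pi/2]$. On the Boolean cube, $\phi(x)=\prod_je^{\mathrm i\theta N_jx_j}$ for integers $N_j$ with $\sum_j|N_j|\le d$. Its multilinear extension is
$$\prod_j\big(\cos(N_j\theta)+\mathrm i\zeta_j\sin(N_j\theta)\big).$$
Each factor has modulus at most $1$ for $\zeta_j\in[-1,1]$. On $\Omega_r$ its modulus is therefore at most $1+r|\sin(N_j\theta)|\le1+rs|N_j|$. The product is at most $(1+rs)^d\le\kappa(\phi)$.

The conjugate $\bar\phi$ is a tilted monomial of the same weight. Writing $h=(p+\bar p)/2$ and summing over an optimal expansion of $p$ finishes the proof. ∎

**Lemma 12.** *Let $0<r\le1$, and let $g$ be a real multilinear polynomial with $|g|\le1$ on $\Omega_r^n$. Suppose $(\mathbb Eg^2)^{1/2}\le\xi\le1/2$ under some product measure on $\{\pm1\}^n$ whose coordinates have variance at least $\sigma^2$. Then*
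$$\max_{x\in\{\pm1\}^n}|g(x)|\le(2\xi)^\alpha,\qquad\alpha=\frac{2^{-8/r}}{\log_2(4\sqrt n/\sigma)}.$$

*Proof.* Let $\mu_j$ and $\sigma_j^2$ be the coordinate means and variances. Fix $x\in\{\pm1\}^n$ and put $G(z)=g(\mu+z(x-\mu))$. Then $G(1)=g(x)$, and $|G|\le1$ within distance $r/2$ of $[0,1]$.

Expand $g$ in the orthonormal basis $\prod_{j\in S}(x_j-\mu_j)/\sigma_j$. Parseval's identity and Cauchy–Schwarz give
$$|G(z)|\le\xi\,(1+4|z|^2/\sigma^2)^{n/2}\le2\xi\qquad\text{for }|z|\le r_0:=\frac{r\sigma}{8\sqrt n}.$$

For integers $0\le j\le8/r$, let $M_j$ be the maximum of $|G|$ on the disc of radius $r/4$ about $jr/8$. Hadamard's three-circles theorem says that the logarithm of the maximum modulus on concentric circles is convex in the logarithm of the radius. Using radii $r_0,r/4,r/2$ about $0$, we get
$$M_0\le(2\xi)^{1/\log_2(4\sqrt n/\sigma)}.$$
The disc of radius $r/8$ about $(j+1)r/8$ lies inside the $j$th disc. Using radii $r/8,r/4,r/2$ about that point gives $M_{j+1}\le M_j^{1/2}$. The disc with $j=\lfloor8/r\rfloor$ contains $1$, which proves the claim. ∎

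### C.3 Proof of Theorem 4

Let $\Lambda=\lambda_1(1+\lambda_2)$. Since $t\le(1+t)\tanh t$ for $t\ge0$, we have $|b^{(1)}_i|+\sum_j|W_{ij}|\le\Lambda$. Consequently $|v_i|\le\Lambda$. Also, conditional on $H$, the visible spins are independent with variances at least $e^{-2\Lambda}$.

Put $R=\Lambda+C\lambda_1\lambda_2\log(2\lambda_2)$. Let $\alpha$ be as in Lemma 12 with $r=1/(4\lambda_2)$ and $\sigma=e^{-\Lambda}$. Define $\epsilon'$ and $k$ by
$$2e^{2R}\sqrt{\epsilon'}=\Big(\frac\epsilon{16nR}\Big)^{1/\alpha},\qquad k=\lceil C_0\lambda_2^2\log(\lambda_1/\epsilon')\rceil .$$

**Average error.** At accuracy $\epsilon'$, this choice of $k$ has $\Gamma=1$. Lemma 7 therefore gives $v_i^\circ\in\mathcal H_k(R)$ within $\epsilon'/8$ of $v_i$.

For each $i$, run TiltedRegression$(k,R,\epsilon')$ to predict $X_i$ from $X_{\sim i}$, using $CR^2\log(nk/\delta)/(\epsilon')^2$ samples. By Lemma 8, with probability $1-\delta$ every output $\hat v_i$ has excess risk at most $\epsilon'$. Since $\tanh'\ge e^{-2R}$ on $[-R,R]$, inequality (2) yields
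$$\|\hat v_i-v_i\|_{L^2(P)}\le e^{2R}\sqrt{2\epsilon'}.$$

**Uniform error.** The function $g=(\hat v_i-v_i^\circ)/(2R)$ belongs to $\mathcal H_k(1)$ and satisfies $\|g\|_{L^2(P)}\le e^{2R}\sqrt{\epsilon'}$. By averaging, the same bound holds under the product measure $P(\cdot\mid H=h)$ for at least one $h$. Lemmas 11 and 12 give
$$\max_{x\in\{\pm1\}^n}|\hat v_i(x)-v_i(x)|\le2R\cdot\frac{\epsilon}{16nR}+\frac{\epsilon'}8\le\frac\epsilon{4n}.$$

**Constructing the distribution.** Changing one coordinate at a time shows that
$$\log P(x)-\log P(1,\dots,1)=\sum_{i=1}^n(x_i-1)\,v_i(x_1,\dots,x_{i-1},1,\dots,1).$$
Let $\hat U$ be the right side with $\hat v_i$ in place of $v_i$. Its error is at most $\epsilon/2$ everywhere, and normalization adds at most another $\epsilon/2$.

Finally, $\log(\lambda_1/\epsilon')\le e^{O(\lambda_2)}(\lambda_1+\log n)\log(\lambda_1n/\epsilon)$, and $k$ obeys a bound of the same form. This gives the stated sample size and runtime. ∎

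## D Matching Lower Bounds

We consider two problems, each to be solved with probability $2/3$.

- In the *network problem*, $X$ is uniform on $\{\pm1\}^n$ and $\mathbb E[Y\mid X]=\tanh v(X)$, where $v\in\mathcal F(A,\lambda)$ uses only $\tanh$ units. The goal is excess risk at most $\epsilon$.
- The *RBM problem* is that of Theorem 10. Here $L$ and $D$ are defined using $(A,\lambda,\epsilon)=(\lambda_1,\lambda_2,\eta)$.

We assume that $\epsilon$ is below a small absolute constant, so $L$ is large. The norm $\|\cdot\|_2$ refers to the uniform measure.

### D.1 Sample Complexity

**Lemma 13.** *If $n\ge256$ and $1\le N\le\sqrt n$, there is a family $\mathcal S$ of at least $n^{N/8}$ subsets of $[n]$, each of size $N$, whose pairwise intersections have size at most $N/2$.*

*Proof.* A random $N$-set meets a fixed one in more than $N/2$ points with probability at most $2^N(N/n)^{N/2}\le n^{-N/8}$. Choose the sets greedily. ∎

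**Theorem 14.** *If $\epsilon\le c$ and $n\ge(A\lambda)^4/\epsilon^2$, the network problem requires $\Omega(A^2\lambda^2\epsilon^{-2}\log n)$ samples.*

*Proof.* Let $C_2$ be a large constant. Put $b=\lfloor\lambda^2\rfloor$, $s=\lceil A^2/(C_2\epsilon)\rceil$ and $N=sb$. Then $N\le\sqrt n$ and
$$C_2\epsilon/2\le A^2/s\le C_2\epsilon\le1/2.$$
Split each $S\in\mathcal S$ into blocks $S_1,\dots,S_s$ of size $b$, and define
$$v_S(x)=\frac As\sum_{j=1}^s\tanh\Big(b^{-1/2}\sum_{i\in S_j}x_i\Big),\qquad F_S=\tanh v_S .$$
Then $v_S\in\mathcal F(A,\lambda)$ and $\|F_S\|_2^2\le A^2/s$.

Fix $i\in S$. By Chebyshev's inequality and independence, with probability at least $3/8$ the other blocks contribute at most $1$ to $|v_S|$, and the other coordinates in the block of $i$ sum to at most $2\sqrt b$ in absolute value. On this event, all relevant arguments of $\tanh$ lie in $[-3,3]$. Changing $x_i$ from $-1$ to $1$ then increases $F_S$ by $\Omega(A/(s\sqrt b))$.

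Since $F_S$ is monotone, it follows that $\mathbb E[X_iF_S]=\Omega(A/(s\sqrt b))$. This coefficient vanishes for $i\notin S$. By Parseval's identity, distinct $S,S'\in\mathcal S$ satisfy
$$\|F_S-F_{S'}\|_2^2=\Omega(A^2/s)>8\epsilon$$
once $C_2$ is large. By (2), a successful learner therefore identifies $S$.

One sample has KL divergence at most $\|F_S\|_2^2\le C_2\epsilon$ from the uniform distribution. Fano's inequality gives $mC_2\epsilon+\log2\ge\frac23\cdot\frac N8\log n$, as required. ∎

### D.2 Embedding a Sparse Modular Sum

The computational lower bounds all come from one construction. Choose an even integer $q\in[2,4\lambda]$ and set
$$d=\lfloor D/100\rfloor,\qquad N=2qd,\qquad p=\lambda/d,\qquad t=2\pi/p,\qquad \xi=e^{-N/q^2}.$$
Then $p\le1$, $t\ge\pi L/100$ and $N/q^2\ge L/400$. In particular, $t$ is large and $\xi$ is small. For $\nu\ge1$ put $a_\nu=1/(\nu\sinh(\pi\nu t/2))$. We have
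$$1/a_1\le e^{L/10},\qquad\sum_{\nu\ge2}\nu a_\nu\le a_1/10.\tag{5}$$

Let $M\ge3N$ be a precision parameter, and let $J=\lceil(\lambda+1+M)/p\rceil$. Define
$$\Psi(u)=\sum_{|j|\le J}\log\cosh(u-jp),\qquad\psi(y)=\sum_{\nu\ge1}a_\nu\cos(\nu y).$$
The next lemma shows that hidden units with equally spaced biases produce a quadratic potential plus a periodic one.

**Lemma 15.** *We have $\Psi(u)=\mathrm{const}+u^2/p-\psi(tu)+\mathcal E(u)$, where $|\mathcal E(u)|,|\mathcal E'(u)|\le a_1e^{-M}$ for $|u|\le\lambda+1$.*

*Proof.* The Fourier transform of $\operatorname{sech}^2$ is $\pi y/\sinh(\pi y/2)$. Poisson summation gives
$$\sum_{j\in\mathbb Z}\operatorname{sech}^2(u-jp)=\frac2p+t^2\sum_{\nu\ge1}\nu^2a_\nu\cos(\nu tu).$$
The right side is the second derivative of $u^2/p-\psi(tu)$. Therefore
$$|\mathcal E''(u)|=\sum_{|j|>J}\operatorname{sech}^2(u-jp)\le\frac4p\,e^{2|u|-2Jp}.$$
Choose the constant so that $\mathcal E(0)=0$. Evenness gives $\mathcal E'(0)=0$. Integrating bounds both $|\mathcal E'|$ and $|\mathcal E|$ by $te^{-2M}$. Finally, $t/a_1\le2\pi d\,e^{\pi^2d}\le e^{12d}\le e^M$. ∎

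For a set $S$ of size $N$, let $h_S(x)$ count the coordinates in $S$ equal to $-1$, and let $u=(\lambda/N)\sum_{i\in S}x_i$. Then $tu=2\pi d-2\pi h_S/q$. Thus $\psi(tu)$ depends only on $h_S$ modulo $q$.

If $h$ is a fixed integer plus a sum of at least $N/2$ independent fair bits, Fourier inversion on $\mathbb Z_q$ shows that, for every residue $a$,
$$\big|q\Pr(h\equiv a)-1\big|\le\sum_{\nu=1}^{q-1}|\cos(\pi\nu/q)|^{N/2}\le2\sum_{\nu\ge1}e^{-\pi^2\nu^2N/(4q^2)}\le\xi.\tag{6}$$

**Lemma 16.** *For the network problem, assume $M\le e^{L/4}$. For the RBM problem, assume $\lambda_1\ge M^3$ and $\eta\le q^{-14}$. There are a function $F:\mathbb Z_q\to[-\frac12,\frac12]$ and valid instances $P_S$, one for each $N$-set $S$, with the following properties. Write $F_S=F(h_S)$.*

1. *$P_S$ is within total variation distance $e^{-M}$ of the distribution with density $1+yF_S(x)$ (networks) or $1+F_S(x)$ (RBMs) relative to uniform.*
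2. *If $|S\cap S'|\le N/2$, then $|\mathbb E F_SF_{S'}|\le2\xi\|F\|_\infty^2\le\xi$ under the uniform measure.*
3. *If $|S\cap S'|\le N/2$, no output is correct for both $P_S$ and $P_{S'}$.*
4. *A correct output for $P_S$ satisfies $\mathbb E_{P_S}[Y\tanh\hat h(X)]\ge\epsilon$ (networks), or is a nonempty graph (RBMs).*

*Proof.* Let $\bar F$ be the average of $F$ over $\mathbb Z_q$. If $|S\cap S'|\le N/2$, then (6) gives $|\mathbb E[F_S\mid X_{S'}]-\bar F|\le\xi\|F\|_\infty$. So property 2 holds whenever $|\bar F|\le\xi\|F\|_\infty$.

**Networks.** Let $\gamma=6\sqrt\epsilon\le1/10$, and define
$$v_S(x)=\frac\gamma{2ta_1}\big[\Psi'(u+p/4)-\Psi'(u-p/4)-1\big].$$
This is a $\tanh$ network with hidden norms $\lambda$. Since $2J+1\le tM$, its outer norm is
$$\frac{\gamma(2J+1)}{ta_1}\le\gamma Me^{L/10}\le\sqrt\epsilon\,e^{L/2}\le A.$$
By Lemma 15, $|v_S-G(h_S)|\le\gamma e^{-M}$, where
$$G(h)=\gamma\sum_{\nu\ge1}\frac{\nu a_\nu}{a_1}\sin(\nu\pi/2)\cos(2\pi\nu h/q).$$
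By (5), $|G(h)-\gamma\cos(2\pi h/q)|\le\gamma/10$. Taking $F=\tanh G$ gives property 1. Only odd $\nu$ contribute to $G$, so $F(h+q/2)=-F(h)$. Hence $\bar F=0$, which gives property 2.

The average of $\cos^2(2\pi h/q)$ over $\mathbb Z_q$ is at least $1/2$. Together with (6), this yields $\|F_S\|_2^2\ge\gamma^2/3$. Using property 2 and the smallness of $\xi$ and $e^{-M}$, we find that both $\|\tanh v_S\|_2$ and $\|\tanh v_S-\tanh v_{S'}\|_2$ are at least $\gamma/2=3\sqrt\epsilon$. By (2), a correct output has $\|\tanh\hat h-\tanh v_S\|_2\le\sqrt{2\epsilon}$. The triangle inequality gives property 3, and Cauchy–Schwarz gives property 4.

**RBMs.** Set all visible biases to zero. We build a gadget from two kinds of hidden units.

- For each $|j|\le J$, add a unit with bias $-jp$ and weight $\lambda/N$ to every node of $S$. Summing out these units contributes $\Psi(u)$ to the log-density, up to a constant.
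- For each pair $i<j$ in $S$, add an unbiased unit with weights $\theta,-\theta$ to $i,j$, where $\log\cosh(2\theta)=p/q^2$. Here $2|\theta|\le1$. This unit contributes $-\frac p{2q^2}x_ix_j$, up to a constant. Since $\lambda/N=p/(2q)$, these units together cancel $u^2/p$.

Use $T=\lceil C_3\sqrt{\eta q^5}/a_1\rceil$ copies of the gadget, for a large constant $C_3$, and put $\gamma=Ta_1$. Since $\eta\le q^{-14}$ and $\eta$ is small, we have $\gamma\le1/10$ and
$$T\le1+C_3q^{5/2}\eta^{2/5}\lambda_1^{1/10}\le2\lambda_1^{1/10}.$$
Each visible node touches at most $T(2J+N)=O(\lambda_1^{1/10}M^2)$ hidden units. This is at most $\lambda_1$, because $\lambda_1\ge M^3$ is large. The RBM is therefore $(\lambda_1,\lambda_2)$-bounded.

By Lemma 15, its log-density is, up to a constant, within $\gamma e^{-M}$ of $V(h_S)$, where $V(h)=-T\psi(2\pi h/q)$. By (5), $|V|\le1.1\gamma$. Defining $1+F=e^V/\mathbb Ee^{V(h_S)}$ gives property 1. Since $\mathbb EF_S=0$, inequality (6) gives $|\bar F|\le\xi\|F\|_\infty$, and property 2 follows.

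It remains to check nondegeneracy. Fix distinct $i,j\in S$. By (6) and the boundedness of the potential, the event $h_{S\setminus\{i,j\}}\equiv-1\pmod q$ has $P_S$-probability $\Omega(1/q)$. Condition on any value of $X_{\sim i,j}$ in this event. The log odds ratio of $(X_i,X_j)$ is at least
$$V(-1)+V(1)-2V(0)-4\gamma e^{-M}\ge4\gamma\sin^2(\pi/q)-4\gamma e^{-M}\ge15\gamma/q^2,$$
because every harmonic of $\psi$ contributes nonnegatively to the second difference.

All four conditional probabilities are bounded below by an absolute constant, so the conditional covariance is $\Omega(\gamma/q^2)$. Pinsker's inequality gives
$$I(X_i;X_j\mid X_{\sim i,j})=\Omega(\gamma^2/q^5),$$
which is at least $\eta$ for large $C_3$. Nodes outside $S$ are isolated. The instance is therefore valid, and its structure is the clique on $S$. This gives properties 3 and 4. ∎

### D.3 Computational Lower Bounds

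We use the hardness assumption of [GKK20], with the constant noise rate fixed at $1/4$.

**Assumption** (Sparse parity with noise). Let $k_n\to\infty$ with $k_n\le\sqrt n$, and let $X$ be uniform on $\{\pm1\}^n$. It takes time $n^{\Omega(k_n)}$ to distinguish independent uniform labels from labels given by an unknown $k_n$-sparse parity and flipped with probability $1/4$.

As usual, a learner's time bound also bounds the time to evaluate its hypothesis. An SQ algorithm with tolerance $\tau$ accesses the data only through expectations of $[-1,1]$-valued functions, each answered with an arbitrary error of at most $\tau$.

**Theorem 17.** *There are absolute constants $c,C>0$ such that the following hold for both problems when $\epsilon\le c$.*

*(a) Let the parameters depend on $n$, with $D\le\sqrt n$. For networks suppose $A/\epsilon\ge(\lambda\log n)^C$, and for RBMs suppose $\lambda_1\ge(D\log n)^C$. Under the Assumption, every algorithm needs time $n^{\Omega(D)}$.*

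*(b) Let $D\le k\le\min(\lambda D,\sqrt n)$. For networks suppose $A/\epsilon\ge\lambda^C$, and for RBMs suppose $\lambda_1\ge D^C$ and $\eta\le\lambda_2^{-C}$. Unconditionally, every SQ algorithm with tolerance $e^{-cD^2/k}$ needs $n^{ck}$ queries.*

*Proof.* (a) Take $q=2$ and $M=3N\log n$. Then $N=\Theta(D)$ tends to infinity and $M\le D\log n$, so the hypotheses of Lemma 16 hold.

For $q=2$, the function $F_S$ is a known multiple of $\prod_{i\in S}x_i$, with coefficient at most $1/2$ in absolute value. Randomly flipping labels therefore turns noisy parity samples into samples from the distribution in property 1. For RBMs, we use a parity of size $N-1$ on $n-1$ inputs and treat its label as the last visible spin. This transformation preserves the uniform distribution.

Suppose a learner runs in time at most $n^N$, since otherwise there is nothing to prove. Its entire sample is then within total variation distance $n^Ne^{-M}=o(1)$ of a sample from $P_S$.

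By property 4, we can detect the parity by checking whether the output graph is nonempty, or by estimating $\mathbb E[Y\tanh\hat h(X)]$ from $O(\epsilon^{-2})=n^{o(N)}$ fresh samples. Under the uniform distribution, the correct graph is empty and this correlation is zero. The Assumption now forces time $n^{\Omega(N)}$.

(b) Take $q=2\lceil k/D\rceil\le4\lambda$ and $M=3N$. Then $k/50\le N\le k$ and $\xi\le e^{-D^2/(400k)}$. Since $M\le3\lambda D$, the hypotheses of Lemma 16 again hold. Because $D^2/k\ge L$ is large, the tolerance is at least $3\sqrt\xi$.

Let $\mathcal S$ be the family from Lemma 13, and let $1+\Delta_S$ be the density in property 1. Fix a query $g$, and suppose $B\ge1$ sets $S\in\mathcal S$ have $|\langle g,\Delta_S\rangle|>2\sqrt\xi$. Sum the corresponding $\Delta_S$ with the signs of these inner products. Cauchy–Schwarz and property 2 give $4\xi B^2\le B+\xi B^2$, so $B\le1/(3\xi)$. For every other $S$, the uniform expectation of $g$ is a valid answer under $P_S$, since $2e^{-M}\le\sqrt\xi$.

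Fix the algorithm's randomness and answer its $Q$ queries with their uniform expectations. This transcript is valid for all but $Q/(3\xi)$ members of $\mathcal S$. By property 3, the resulting output is correct for at most one member. Averaging over the randomness and a uniform $S\in\mathcal S$, success requires
$$\frac Q{3\xi}+1\ge\frac23\,n^{N/8}.$$
Since $\xi\ge e^{-N/4}$ and $n\ge D^2$ is large, we conclude that $Q\ge n^{N/16}\ge n^{k/800}$. ∎
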